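# How Adequate Can an Estimator Be? The Exact Cost of the ELBO Gap in Masked Diffusion Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational policy-gradient methods for diffusion models are biased when the ELBO is loose. DiPOD bounds this bias by $\sqrt{2L\varepsilon}$ when the on-policy gap is at most $\varepsilon$, the gap is $L$-smooth, and advantages lie in $[-1,1]$. We determine how far better estimators can improve this bound. We study masked diffusion policies that decode $n$ tokens in uniformly random order from a vocabulary of size up to $2n$. Estimators have black-box access to the denoiser and see rollouts without their decoding orders. Their calls, rollouts and output magnitude are limited to $2^{n/100}$.

As $n\to\infty$, the minimax bias under DiPOD's hypothesis is exactly $\sqrt{2L\varepsilon}$. If instead the score of every decoding order has norm at most $G$, it is exactly $G\sqrt{1-e^{-2\varepsilon}}$ for independently drawn masks and exactly $G(1-e^{-2\varepsilon})$ for adaptively chosen masks. A simple estimator with two coupled masks has bias at most $2G\varepsilon$, within a factor $1+2\varepsilon$ of the adaptive optimum.

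## 1 Introduction

Reinforcement learning has become a standard stage in training diffusion language models. Policy gradients require the score $\nabla_\theta\log\pi_\theta(x)$, which for these models involves a sum over all decoding orders. Variational methods such as FPO [17] and SPG [24] substitute the gradient of an evidence bound.

Jiang et al. [16] call an estimator *adequate* if it is exact whenever the ELBO is tight. Their framework, DiPOD, uses self-distillation to keep the on-policy ELBO gap below $\varepsilon$. It guarantees progress until the true gradient falls to $O(\sqrt\varepsilon)$. This leaves open whether the square root comes from the analysis, from the choice of estimator, or from the problem itself.

> In this work, we compute the **smallest worst-case bias that a black-box estimator can achieve at a given ELBO gap**, for long masked diffusion policies with uniform-order decoding. Under DiPOD's smoothness hypothesis, its bound is optimal, including the constant. Under bounded scores, **two coupled masks reduce the bias from order $\sqrt\varepsilon$ to order $\varepsilon$**. No estimator with $2^{n/100}$ denoiser calls improves the leading constant without seeing the decoding order.

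| Hypothesis | Masks | Minimax bias as $n\to\infty$ | Attained by |
|---|---|---|---|
| $L$-smooth gap | adaptive | $\sqrt{2L\varepsilon}$ | FPO (upper bound from [16]) |
| scores at most $G$ | one, or many independent | $G\sqrt{1-e^{-2\varepsilon}}$ | rescaled FPO, one call |
| scores at most $G$ | adaptive | $G(1-e^{-2\varepsilon})$ | $n^2$ calls; two calls give $2G\varepsilon$ |

*Table 1: **The cost of an on-policy gap $\varepsilon$**, for advantages in $[-1,1]$, vocabulary size up to $2n$, and the feasible estimators of Definition 2.1.*

**What the Gap Hides.** The ELBO averages over uniformly random orders, whereas the true score averages over the posterior of the order. These laws can differ in two ways. Many orders can be slightly reweighted, which moves mass of order $\sqrt\varepsilon$. Or mass of order $\varepsilon$ can sit on orders too rare to be found. The first effect can be measured by evaluating the denoiser twice along the *same* order. We show that the second can be hidden from every feasible search, although the denoiser has no memory of the order in which its input was revealed.

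In summary, we make three contributions:

- We prove that **DiPOD's bias bound cannot be improved under its own hypothesis** by any feasible estimator. With independent masks, the square root persists even under bounded scores (Section 3.1).
- We find the **exact minimax bias under bounded scores** for every $\varepsilon>0$. Below this level, even the sign of the policy gradient can be undetectable (Section 3.2).
- We give a **two-call adequate estimator** whose bias under bounded scores is linear in the gap. It lowers DiPOD's improvement threshold to $2G\varepsilon$ (Section 3.3).

### 1.1 Related Work

**RL with diffusion policies.** The closest result is the square-root bound of [16, Proposition C.6]. A later bound [11, Proposition 2] controls the error of an order-averaged gradient by the square root of a $\chi^2$ divergence. Both are upper bounds for particular estimators. Methods that retain the denoising trajectory avoid this bias but are tied to the sampler [5]. Su et al. [22] note that the marginal gradient is a Rao–Blackwellization of the trajectory gradient. Our lower bounds limit how well it can be computed from the output alone. TUBE [15] and DUEL [23] address the evaluation of likelihoods.

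**Corrections to the ELBO.** Cumulant corrections go back to Zwanzig [25]. Related objectives appear in perturbative variational inference [3] and VarGrad [20]. Importance weighting [6] is also classical. Its usual analyses [1, 7, 9, 19] assume control of moments of the weights or of the forward KL divergence, and a small ELBO gap provides neither. We claim neither correction as new. Our contribution is to bound their gradient bias through the ELBO gap and to prove matching lower bounds. Coupled masks have previously been used to reduce variance [12].

**Lower bounds for diffusion models.** Oracle lower bounds are known for sampling from masked models [2, 8]. In our instances sampling is easy and the score is hard. We borrow the idea that posterior inference can encode function inversion, used for diffusion models in [13]. One construction also uses Shamir's secret sharing [21].

## 2 Preliminaries

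**Masked Diffusion Policies.** We fix a prompt and suppress it. A denoiser gives a distribution $p_\theta(\cdot\mid x_S,i)$ for each partial sequence $x_S$ and masked position $i\notin S$. For an order $\sigma$ of $[n]$, define
$$
\ell_t(\sigma,x)=\log p_\theta(x_{\sigma_t}\mid x_{\sigma_{<t}},\sigma_t),\qquad
\ell=\sum_{t=1}^n\ell_t,\qquad s=\nabla_\theta\ell .
$$
We call $s$ the *score of the order*. Throughout, $\mathbb E_\sigma$ averages over uniform orders. The policy and its ELBO are [18, 23]
$$
\pi_\theta(x)=\mathbb E_\sigma e^{\ell},\qquad \mathrm{ELBO}_\theta(x)=\mathbb E_\sigma\ell .
$$

**Variational Gap.** Write $\mathcal D_\theta(x)=\log\pi_\theta(x)-\mathrm{ELBO}_\theta(x)$. The *on-policy gap* is $\bar{\mathcal D}=\mathbb E_{x\sim\pi_\theta}\mathcal D_\theta(x)$. The weight $w=e^\ell/\pi_\theta(x)$ satisfies
$$
\mathbb E_\sigma w=1,\qquad \mathbb E_\sigma\log w=-\mathcal D_\theta(x),\qquad \mathbb E_\sigma[ws]=\nabla\log\pi_\theta(x). \tag{1}
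$$

**Policy Gradients.** For a reward $r$, let $\mathcal J(\theta)=\mathbb E_{\pi_\theta}r$ and $A=r-\mathcal J(\theta)$. Then $\nabla\mathcal J=\mathbb E_{\pi_\theta}[A\nabla\log\pi_\theta]$. An *instance* is a denoiser, a reward and a current parameter, normalized so that $|A|\le1$.

**Black-Box Estimators.** A *call* submits any partial sequence. It returns the denoiser's distributions at all masked positions, and their gradients, at the current parameter.

**Definition 2.1 (Feasible estimator).** An *estimator* receives $R$ independent rollouts $(x,A(x))$ with $x\sim\pi_\theta$, makes at most $m$ adaptive calls, and outputs a vector $\hat g$. It may be randomized and may know the constants defining the class of instances. Its *bias* is $\|\mathbb E\hat g-\nabla\mathcal J\|$.

- It is *feasible* if $R,m\le2^{n/100}$, and $\|\hat g\|\le2^{n/100}$ on every instance whose finite token log-probabilities and their gradients have magnitude at most $n$.
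- It uses *independent masks* if its revealed sets are drawn in advance, independently of the rollouts, and are independent and uniform given their sizes.

As in [16, Definition 2.1], the estimator is not told which order produced $x$. The bound on $\|\hat g\|$ excludes importance samplers with exponentially large outputs. Monte Carlo FPO and the regularized DiPOD update use independent masks. So does the SPG surrogate when it is estimated by independent draws from the forward process.

## 3 Method

We first identify two settings in which the square root is unavoidable. We then show how far it can be reduced outside them, and finally give a two-call implementation. The *minimax bias* is the infimum over feasible estimators of the worst-case bias over instances with vocabulary size at most $2n$. Formal statements and all proofs are in Appendix A.

### 3.1 The Square-Root Barrier

**Smooth gaps.** Suppose each $\theta\mapsto\mathcal D_\theta(x)$ is $L$-smooth. Then FPO has bias at most $\sqrt{2L\bar{\mathcal D}}$ [16, Proposition C.6]. One might expect importance weighting, particle methods or MCMC over orders to do better. In the worst case they do not.

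**Theorem 3.1 (Informal).** *Fix $L,\varepsilon>0$. Over instances with $L$-smooth gap and $\bar{\mathcal D}\le\varepsilon$, the minimax bias tends to $\sqrt{2L\varepsilon}$ as $n\to\infty$.*

**Independent masks.** Smoothness of the gap permits rare orders with large scores. A natural remedy is to assume $\|s\|\le G$ for all orders, the analogue of the usual bounded-score assumption for policy gradients. For independent masks this is not enough. Set
$$
\gamma=\sqrt{1-e^{-2\varepsilon}} .
$$

**Theorem 3.2 (Informal).** *Fix $G,\varepsilon>0$. Over instances with $\|s\|\le G$ and $\bar{\mathcal D}\le\varepsilon$, the minimax bias of estimators with independent masks tends to $G\gamma$. The same holds for estimators that make a single call.*

### 3.2 Squaring the Error through Dependent Masks

Once masks may depend on each other, the relative error $\gamma$ is replaced by its square.

**Theorem 3.3 (Informal).** *Fix $G,\varepsilon>0$. Over instances with $\|s\|\le G$ and $\bar{\mathcal D}\le\varepsilon$, the minimax bias tends to $G\gamma^2$. A rescaled self-normalized importance sampler attains this limit with $n^2$ calls.*

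The gap here is measured in nats per sequence. The estimator that always outputs zero has bias at most $G$, and $\gamma^2>0.997$ already at $\varepsilon=3$. A small gap *per token* therefore gives no useful worst-case guarantee for long sequences.

An exponential limit on calls is necessary in these theorems, since querying all $2^n$ masks of $x$ determines $\nabla\log\pi_\theta(x)$. Withholding the order is also necessary. If $\sigma$ is the order that generated $x$, then $A(x)s(\sigma,x)$ is unbiased.

### 3.3 A Two-Call Implementation

For small gaps, nearly all of the improvement comes from one correction term. Let $\bar s=\mathbb E_\sigma s=\nabla\mathrm{ELBO}_\theta(x)$, and consider
$$
s^{(2)}(x)=\bar s+\operatorname{Cov}_\sigma(\ell,s)=\nabla\Big(\mathrm{ELBO}_\theta(x)+\tfrac12\operatorname{Var}_\sigma\ell\Big).
$$
Its error has the exact form
$$
\nabla\log\pi_\theta(x)-s^{(2)}(x)=\mathbb E_\sigma\big[(w-1-\log w)(s-\bar s)\big]. \tag{2}
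$$
The factor $w-1-\log w$ is nonnegative and its mean is exactly the gap. The error is therefore at most $2G\mathcal D_\theta(x)$, with no moment assumption on $w$. The covariance is a sum over pairs of steps, so two calls suffice to estimate it.

**Algorithm 1: Nested-mask estimator**

*Input:* a rollout $(x,A(x))$.

1. Independently draw a uniform order $\sigma$, uniform steps $t,u\in[n]$, and a uniform sign $\zeta$.
2. If $\zeta=+1$, set $\sigma'=\sigma$, so that the two masks are nested. Otherwise draw $\sigma'$ afresh.
3. Call the denoiser on $x_{\sigma_{<u}}$ and on $x_{\sigma'_{<t}}$.
4. Return $A(x)\,n\nabla\ell_u(\sigma,x)\,\big(1+2\zeta n\,\ell_t(\sigma',x)\big)$.

**Theorem 3.4 (Informal).** *Algorithm 1 is adequate in expectation. If $\|s\|\le G$ and $\bar{\mathcal D}\le\varepsilon$, its bias is at most $2G\varepsilon\le(1+2\varepsilon)G\gamma^2$, for every length and vocabulary. If also $\mathcal J$ is smooth, a small step along its mean improves the return whenever $\|\nabla\mathcal J\|>2G\varepsilon$.*

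The algorithm needs neither $G$ nor $\varepsilon$. It economizes on calls at the price of variance. With two independent complete orders one can use $A(x)\big[\tfrac12(s+s')+\tfrac12(\ell-\ell')(s-s')\big]$ instead. This has the same mean, and its correction term vanishes identically when the ELBO is tight.

## 4 Examples

### 4.1 Two Tokens

**Setup.** Take $n=2$, as in the diagnostic of [16]. The two orders have log-probabilities $\mathrm{ELBO}_\theta(x)\pm\Delta$, so $\mathcal D=\log\cosh\Delta$.

**Results.** The ELBO gradient misses the true score by $\tanh\Delta\cdot\nabla\Delta$. Here $|\tanh\Delta|=\sqrt{1-e^{-2\mathcal D}}$, which is where $\gamma$ comes from. The corrected score $s^{(2)}$ misses it by only $(\tanh\Delta-\Delta)\nabla\Delta$.

### 4.2 A Sign Hidden between Adjacent Masks

**Setup.** Halfway through decoding, one step reweights the order by $1\pm\gamma$, using a random sign attached to the revealed set. The score of the next step carries either the same sign or its opposite.

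**Results.** The policy gradient is $\pm G\gamma$ accordingly. Distinguishing the two cases requires two masks that differ in one position, and independent draws almost never supply such a pair (Appendix A.3).

### 4.3 A Hidden Trail

**Setup.** Every output contains each of $n$ labels once, and each label carries a sign. Sometimes the sampler follows a *trail*. It first emits one label from each of several pairs, so that the set of revealed labels stores a random seed. It then writes a random function of this seed into the signs of other labels. Finally it emits all remaining labels, which erases the seed.

**Results.** A uniform order rarely meets a trail, so the ELBO pays almost nothing beyond the cost of declining to enter one. Yet deciding whether a trail leads to a given output requires inverting the random function. This construction proves the lower bounds of Theorems 3.1 and 3.3 (Appendices A.4 and A.5).

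## 5 Conclusion

For masked diffusion policies with uniform-order decoding, we determined the worst-case cost of the ELBO gap. DiPOD's square-root bound is optimal under smoothness. Under bounded scores the optimal bias is linear in the gap for small gaps, and two coupled masks attain the leading constant.

Our lower bounds use denoisers containing random tables and a vocabulary that grows with the length. They do not restrict methods that keep the decoding order or evaluate rewards at other parameters. Our upper bounds concern bias, and we have not tested them in training. Constant-size vocabularies and the variance of nested masks are natural next questions.

## Appendix A: Theoretical Analysis

### A.1 Setup and Assumptions

Denoisers are differentiable in $\theta$, and their zero entries do not depend on $\theta$. Statements about $x$ refer to the support of $\pi_\theta$. When the gap is finite, every order gives each such $x$ positive probability.

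**Assumption A.1 (Smooth gap).** The current parameter has $\bar{\mathcal D}\le\varepsilon$. For each $x$, the function $\theta\mapsto\mathcal D_\theta(x)$ has an $L$-Lipschitz gradient on the whole parameter space $\mathbb R^{\dim\theta}$.

**Assumption A.2 (Bounded scores).** The current parameter has $\bar{\mathcal D}\le\varepsilon$ and $\|s(\sigma,x)\|\le G$ for all $\sigma$ and $x$.

Our lower bounds use the two-point method [10] in the following form.

**Definition A.3 (Blindness).** A family of estimators is *blind at level $\beta$* on a class of instances if there are random instances $I_+,I_-$ in the class such that:

1. Both have a scalar parameter, current value $\theta=0$, and vocabulary size at most $2n$. Their finite token log-probabilities and the derivatives of these have magnitude at most $n$.
2. For $\omega=\pm1$, the instance $I_\omega$ always satisfies $\omega\mathcal J'(0)\ge\beta$.
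3. For each estimator in the family, its output laws on $I_+$ and $I_-$, averaged over the random instance, are within total variation distance $2^{-n/50}$.

A blind estimator guesses the sign of $\mathcal J'(0)$ with probability at most $1/2+2^{-n/50}$ when $\omega$ is uniform. If it is feasible, its two mean outputs differ by at most $2\cdot2^{n/100}\cdot2^{-n/50}$. The two mean gradients differ by at least $2\beta$. Hence
$$
\text{its bias on some instance of the class is at least }\beta-2^{-n/100}. \tag{3}
$$

**Remark A.4 (Realizability).** DiPOD's realizability and oracle assumptions do not exclude our instances. Adjoin, as a separate component of the parameter space, the exact conditional denoiser of every distribution. The enlarged class is realizable, and calls at $\theta=0$ are unchanged. The self-distillation suboptimality of $\theta=0$ against its own policy equals $\bar{\mathcal D}\le\varepsilon$. An $\varepsilon$-optimal, policy-preserving oracle may therefore return it.

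### A.2 Performance Guarantees

In this subsection, expectations are over $x\sim\pi_\theta$ and independent uniform orders. Each estimator uses one rollout.

**Proposition A.5 (One call).** *Let $\kappa=(1-\gamma^2)\operatorname{artanh}(\gamma)/\gamma$. Under Assumption A.2, the estimator $\kappa A(x)\,n\nabla\ell_t(\sigma,x)$, with $t$ uniform in $[n]$, has bias at most $G\gamma$.*

*Proof.* By (1), the bias is $\|\mathbb E[A(w-\kappa)s]\|\le G\,\mathbb E|w-\kappa|$. Consider the convex function
$$
\Psi(w)=\gamma+\frac{w-1}{\gamma}-\frac{1-\gamma^2}{\gamma}(\log w+\varepsilon).
$$
The definition of $\gamma$ gives
$$
\log(1\pm\gamma)=-\varepsilon\pm\operatorname{artanh}\gamma. \tag{4}
$$
Hence $\Psi(1\pm\gamma)=\pm(1\pm\gamma-\kappa)$ and $\Psi'(1\pm\gamma)=\pm1$. The lines $\pm(w-\kappa)$ are thus tangents of $\Psi$, so $|w-\kappa|\le\Psi(w)$. By (1),
$$
\mathbb E\Psi(w)=\gamma+\frac{1-\gamma^2}{\gamma}(\bar{\mathcal D}-\varepsilon)\le\gamma.\qquad\blacksquare
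$$

**Proposition A.6 (Two calls).** *Under Assumption A.2, Algorithm 1 has bias at most $2G\varepsilon$. Its conditional mean is $A(x)\nabla\log\pi_\theta(x)$ whenever $\mathcal D_\theta(x)=0$. If $\mathcal J$ is $L_{\mathcal J}$-smooth and $0<\eta\le1/L_{\mathcal J}$, then*
$$
\mathcal J(\theta+\eta\,\mathbb E\hat g)\ge\mathcal J(\theta)+\frac\eta2\big(\|\nabla\mathcal J(\theta)\|^2-4G^2\varepsilon^2\big).
$$

*Proof.* Averaging over the algorithm's random choices gives
$$
\mathbb E[\hat g\mid x]=A(x)\big(\bar s+\mathbb E_\sigma[\ell s]-\bar s\,\mathbb E_\sigma\ell\big)=A(x)s^{(2)}(x).
$$
By (1), $\nabla\log\pi_\theta(x)-\bar s=\mathbb E_\sigma[(w-1)(s-\bar s)]$. Since $\ell-\log w$ does not depend on $\sigma$, we also have $\operatorname{Cov}_\sigma(\ell,s)=\mathbb E_\sigma[(\log w)(s-\bar s)]$. Subtracting proves (2).

Now $w-1-\log w\ge0$ has mean $\mathcal D_\theta(x)$, and $\|s-\bar s\|\le2G$. The norm of (2) is therefore at most $2G\mathcal D_\theta(x)$, which proves the first two claims.

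For the last claim we follow [16, Theorem C.8]. Put $v=\nabla\mathcal J$ and $e=\mathbb E\hat g-v$. By smoothness, the improvement is at least
$$
\eta\langle v,v+e\rangle-\frac\eta2\|v+e\|^2=\frac\eta2\big(\|v\|^2-\|e\|^2\big).\qquad\blacksquare
$$

The inequality $2\varepsilon\le(1+2\varepsilon)\gamma^2$ is equivalent to $1+2\varepsilon\le e^{2\varepsilon}$. This completes the proof of Theorem 3.4.

**Proposition A.7 ($Kn$ calls).** *Draw $K$ independent uniform orders, with log-probabilities $\ell^j$ and scores $s^j$. Set*
$$
\hat s=\frac{\sum_je^{\ell^j}s^j}{\sum_je^{\ell^j}},\qquad\lambda=(1+2\varepsilon)e^{-2\varepsilon}.
$$
*Under Assumption A.2, the estimator $\lambda A(x)\hat s$ has bias at most $G(\gamma^2+3K^{-1/3})$.*

*Proof.* We proceed in three steps.

**Step 1: reduce to a lower tail.** Let $W$ be the average of the $K$ weights. By (1), $\mathbb E[W\hat s\mid x]=\nabla\log\pi_\theta(x)$ and $\mathbb EW=1$. Since $\|\hat s\|\le G$, the bias is at most
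$$
G\,\mathbb E|W-\lambda|=G\big(1-\lambda+2\,\mathbb E(\lambda-W)_+\big). \tag{5}
$$

**Step 2: truncate the weights.** We truncate in the analysis only (compare [14]). Fix $x$, write $D=\mathcal D_\theta(x)$, and let $T=K^{1/3}$. Put $v=w/(1+w/T)$, so that $v\le\min(w,T)$. Two applications of Jensen's inequality give
$$
\mathbb E_\sigma v\ge\exp\big(\mathbb E_\sigma\log w-\mathbb E_\sigma\log(1+w/T)\big)\ge\frac{e^{-D}}{1+1/T}\ge e^{-D}-\frac1T.
$$
Also $\mathbb E_\sigma v^2\le T\,\mathbb E_\sigma w=T$. Given $x$, the average $V\le W$ of the truncated weights therefore satisfies $\mathbb E(\mathbb EV-V)_+=\frac12\mathbb E|V-\mathbb EV|\le\frac12\sqrt{T/K}$. It follows that
$$
\mathbb E[(\lambda-W)_+\mid x]\le(\lambda-e^{-D})_++\tfrac32K^{-1/3}.
$$

**Step 3: average over outputs.** The tangent to $e^{-D}$ at $D=2\varepsilon$ gives $e^{-D}\ge\lambda-e^{-2\varepsilon}D$. Thus $(\lambda-e^{-D})_+\le e^{-2\varepsilon}D$. Substituting in (5) bounds the bias by
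$$
G\big(1-\lambda+2\varepsilon e^{-2\varepsilon}+3K^{-1/3}\big)=G\big(\gamma^2+3K^{-1/3}\big).\qquad\blacksquare
$$

For $K=n$ and large $n$, all three estimators are feasible, as is one-call FPO. On the instances specified in Definition 2.1, their outputs have norm $O(n^4)$.

### A.3 Lower Bound for Independent Masks

**Theorem A.8.** *Fix $G,\varepsilon>0$ and let $n$ be sufficiently large. Under Assumption A.2, feasible estimators that use independent masks, or that make one call, are blind at level $G\gamma$.*

*Proof.* **Step 1: construct the instances.** Let $q$ be the power of two with $n<q\le2n$, and let $k=\lceil n/2\rceil$. Fix distinct nonzero points $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ and a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$.

Let $\nu$ be the uniform law on codewords $x=(f(\alpha_i))_{i\le n}$ with $\deg f\le k$. The reward of such a codeword is $r(x)=\chi(f(0))$. Any $k+1$ coordinates determine $r(x)$. Under $\nu$, any $k$ coordinates together with $f(0)$ are independent and uniform.

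For each $k$-set $T\subseteq[n]$, draw an independent uniform sign $\xi_T$, and put $e_T(x)=\xi_T\,\chi(\sum_{j\in T}x_j)$. The denoiser of $I_\omega$ is
$$
p_\theta(x_i\mid x_S,i)=\frac1q\cdot
\begin{cases}
1,&|S|<k-1,\\
1+\gamma\,e_{S\cup\{i\}}(x),&|S|=k-1,\\
1+\omega\,e_S(x)\,r(x)\tanh(G\theta),&|S|=k.
\end{cases}
$$
In the last line, $r(x)$ is computed from $x_{S\cup\{i\}}$. Each line sums to one over $x_i$, because $\chi$ is balanced. For $|S|>k$, the denoiser outputs the value obtained by interpolating the $k+1$ leftmost revealed coordinates. Condition 1 of Definition A.3 holds for large $n$.

**Step 2: compute the gradient and the gap.** If $T$ is the set of the first $k$ positions of $\sigma$, then
$$
e^\ell=\nu(x)\,(1+\gamma e_T)\,\big(1+\omega e_T\,r\tanh(G\theta)\big).
$$
Thus $|s|=G$ at $\theta=0$. Under $\nu$, the variables $e_T$ and $r$ are independent uniform signs. Hence $\mathcal J(\theta)=\omega\gamma\tanh(G\theta)$, so $A=r$ and $\mathcal J'(0)=\omega G\gamma$.

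Let $\bar e(x)$ be the average of $e_T(x)$ over all $k$-sets. Then $\pi_0=\nu\cdot(1+\gamma\bar e)$, and (4) gives
$$
\mathcal D_0(x)=\log(1+\gamma\bar e)+\varepsilon-\bar e\operatorname{artanh}\gamma\le\varepsilon-(\operatorname{artanh}\gamma-\gamma)\,\bar e.
$$
Since $\mathbb E_{\pi_0}\bar e=\gamma\,\mathbb E_\nu\bar e^2\ge0$, we have $\bar{\mathcal D}\le\varepsilon$ for every $\xi$.

**Step 3: hide the sign.** Let $B=\binom nk\ge2^n/(n+1)$. For each $x$ we have $\mathbb E_\xi\bar e^2=1/B$. Replacing the rollouts by samples from $\nu$ therefore costs at most $R/(2\sqrt B)$ in total variation for each $\omega$. After this replacement, the rollouts and the queried sets are independent of $\xi$, and their law does not depend on $\omega$. This holds for both kinds of estimator.

A call with $|S|=k-1$ depends only on the signs $\xi_{S\cup\{i\}}$. A call with $|S|=k$ depends only on $\omega\xi_S$. Other calls depend on neither $\xi$ nor $\omega$.

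Suppose no queried $(k-1)$-set lies inside a queried $k$-set. Negating $\omega$, together with $\xi_T$ for all queried $k$-sets $T$, then preserves every answer and the law of $\xi$. Such a containment is impossible with one call. With independent masks it has probability at most $m^2n/B$. The total variation distance is thus at most $R/\sqrt B+m^2n/B\le2^{-n/50}$. $\blacksquare$

Together with (3) and Proposition A.5, this proves Theorem 3.2.

### A.4 The Trail Construction

From now on, $k=\lfloor n/16\rfloor$ and $N=2^k$.

**Tokens.** A token is a pair (label, sign), with $n$ possible labels. The labels are:

- two *start* labels $\mathsf a_+,\mathsf a_-$;
- $3k$ pairs of *seed* labels $\mathsf y_{j,0},\mathsf y_{j,1}$;
- $k$ *tag* labels $\mathsf z_1,\dots,\mathsf z_k$;
- $n-7k-2$ fillers.

A sequence is *valid* if it contains each label once. Let $\nu$ be uniform on valid sequences. The *tag* $z(x)\in\{\pm1\}^k$ lists the signs of the tag labels.

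**The hidden table.** Fix a partition $[N]=U_+\sqcup U_-$ with $|U_\pm|\ge\rho_0N$, where $\rho_0>0$ is a constant, and put $U_0=[N]$. For $c=\pm$, fix a map $\phi_c:\{0,1\}^{3k}\to U_c$ whose fibers differ in size by at most one.

Let $F:[N]\to\{\pm1\}^k$ be a bijection. The *index* of $x$ is $u(x)=F^{-1}(z(x))$. For $c\in\{0,+,-\}$, let $\mu_c$ be $\nu$ conditioned on $u(x)\in U_c$.

**Trails.** The trail with color $c=\pm$ and seed $y\in\{0,1\}^{3k}$ is the list
$$
\mathsf a_c,\ \mathsf y_{1,y_1},\dots,\mathsf y_{3k,y_{3k}},\ \mathsf z_1,\dots,\mathsf z_k.
$$
A partial sequence with $t$ tokens, $1\le t\le4k$, is *on a trail at level $t$* if its labels form the set of the first $t$ entries of some trail. There are at most $2^t$ such sets. Put $b_t=2^t/\binom nt$. Since $4k\le n/4$,
$$
b_t\le(2t/n)^t\le2^{-t},\qquad\sum_{t=2}^{4k}b_t\le\sum_{t\ge2}(2t/n)^2\,2^{2-t}=O(n^{-2}). \tag{6}
$$

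**Moves.** A *plain move* emits a uniform unused label with a uniform sign. A *trail move* at level $t\le3k$ emits a uniform label of pair $t$ with a uniform sign. A trail move at level $3k+j$, for $1\le j\le k$, emits $\mathsf z_j$ with sign $F(\phi_c(y))_j$. At these levels both $c$ and $y$ can be read from the revealed labels.

**The denoiser.** Let $(\delta_0,\delta_+,\delta_-)$ be a probability vector with $\delta_0>0$. The denoiser ignores positions and acts as follows.

- On the empty input, it emits $\mathsf a_c$ with a uniform sign with probability $\delta_c$, for $c=\pm$. It makes a plain move with probability $\delta_0$. We call these alternatives *branches* $+$, $-$ and $0$.
- On a trail at level $t$, it makes a plain move with probability $\eta_t$ and a trail move otherwise. Here $\eta_1=1/n$, and $\eta_t=2^{-n}$ for $t\ge2$.
- On every other input, it makes a plain move.

Each call can be answered with at most one evaluation of $F$. Every nonzero token probability is at least $\min(\delta_0,2^{-n})/(2n)$.

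**Lemma A.9 (ELBO and output law).** *The following hold for every $F$ and every valid $x$, with constants depending only on $\rho_0$.*

*(a) There is $e(x)=O(\log n/n)$, not depending on $\delta$, such that*
$$
\mathrm{ELBO}(x)=\log\nu(x)+\log\delta_0+\frac1n\sum_{c=\pm}\log\Big(1+\frac{n\delta_c}{\delta_0}\Big)+e(x).
$$

*(b) The policy is $\pi=\sum_j\delta_j\pi^j$, summed over branches, where $\pi^j$ does not depend on $\delta$. Each $\pi^j(x)$ depends only on $z(x)$, and*
$$
\frac{\pi^j(x)}{\nu(x)}=\frac{\mu_j(x)}{\nu(x)}+O(1/n).
$$

*(c) Under $\pi$, the index is within total variation $O(N^{-2})$ of a law $P=\sum_c\alpha_c\operatorname{Unif}(U_c)$ that does not depend on $F$. Moreover $\alpha_c=\delta_c+O(1/n)$, and $\alpha_+=\alpha_-$ if $\delta_+=\delta_-$.*

*Proof.* We proceed in four steps.

**Step 1: compute the ELBO.** Plain moves alone give $x$ probability $\nu(x)$ under every order. We compare each step with a plain move.

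A uniform order reveals the labels of $x$ in uniform order. At the first step, the probability ratio is $\delta_0+n\delta_c$ if the label is $\mathsf a_c$, and $\delta_0$ otherwise. This gives the explicit terms in (a).

Later ratios equal one off the trails, and lie in $[\eta_t,2n]$ on a trail at level $t$. The latter event has probability at most $b_t$. By (6),
$$
|e(x)|\le\frac2n\log(2n)+n\sum_{t=2}^{4k}b_t=O(\log n/n).
$$

**Step 2: reduce to the tag.** Let $\pi^j$ be the output law given branch $j$. The denoiser ignores positions, so the output is a uniform arrangement of the emitted tokens. Signs of non-tag labels are independent and uniform, and they influence no later move. Hence $\pi^j(x)$ depends only on the tag.

Call the sequence of labels and move types the *label process*. Its law depends neither on $F$ nor on any emitted sign. This law is invariant under swapping the two labels of any seed pair.

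**Step 3: control accidental entries.** Let $t^*$ be the first level $t\ge2$ at which the sampler is on a trail, and let $C$ be that trail's color. If there is no such level, set $t^*=\infty$ and $C=0$.

For $t\ge2$, let $E_t$ be the event that moves $2,\dots,t$ are plain and lead to a trail at level $t$. Given the first label,
$$
\Pr(E_t)\le2^t\Big/\binom{n-1}{t-1}\le nb_t.
$$
If $t^*=t\ge3$, then $E_t$ occurs, since a trail move at level one would give $t^*=2$.

Let $M_{jc}=\Pr(C=c\mid\text{branch }j)$. On branch $0$, the event $C\ne0$ requires either that the first label is a start label or that some $E_t$ occurs. By (6), this has probability $O(1/n)$. On branch $c=\pm$, we have $C=c$ with probability at least $1-1/n$. Thus $M=I+O(1/n)$ entrywise.

**Step 4: identify the tag law.** Call a run *exceptional* if $3k+1<t^*<\infty$, or if a plain move is made on a trail at a level at least two. On each branch this has probability at most $n2^{-3k}+n2^{-n}=O(N^{-2})$.

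If $C=0$, all tag signs come from plain moves, so the tag is uniform. In a nonexceptional run with $C=c\ne0$, the sampler completes a trail and the index is $\phi_c(y)$. By the swapping symmetry, $y$ is uniform conditional on this event. Therefore $\phi_c(y)$ is within total variation $N2^{-3k}=N^{-2}$ of uniform on $U_c$.

On branch $j$, the index is thus within $O(N^{-2})$ of $\sum_cM_{jc}\operatorname{Unif}(U_c)$. The ratio $\pi^j(x)/\nu(x)$ is $N$ times the probability of the index $u(x)$, which proves (b). Taking $\alpha_c=\sum_j\delta_jM_{jc}$ proves (c). Its last claim follows by exchanging $\mathsf a_+$ and $\mathsf a_-$ in the label process. $\blacksquare$

**Lemma A.10 (The index is hidden).** *Let $F$ be a uniformly random bijection. Let $h:[N]\to\{\pm1\}$ be a fixed function with $|\mathbb E_Ph|=O(1/N)$. An algorithm receives $R$ independent pairs $(x,\omega h(u(x)))$ with $x\sim\pi$, and makes $m$ adaptive evaluations of $F$. Its output laws for $\omega=\pm1$ are within total variation $O((R+m)^2/N)$.*

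*Proof.* We modify the experiment three times.

First, generate each rollout by drawing $u_j\sim P$ and then drawing $x^j$ from $\nu$ conditioned on the tag $F(u_j)$. Reveal $x^j$ and $\omega h(u_j)$. By Lemma A.9(b,c), this costs $O(R/N^2)$.

Second, replace $F$ by a uniformly random function. The experiment evaluates $F$ at most $R+m$ times. Sampling the values with and without replacement can be coupled to agree until a value repeats. The cost is at most $(R+m)^2/N$, as in the switching lemma [4].

Third, give the rollouts fresh uniform tags, independent of $F$. This experiment can be coupled with the previous one to agree unless two $u_j$ coincide or the algorithm evaluates $F$ at some $u_j$. In the new experiment, the algorithm's view depends on the $u_j$ only through the signs $h(u_j)$. Given these signs, each $u_j$ has point masses $O(1/N)$. The cost is therefore $O((R^2+Rm)/N)$.

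In the final experiment, $\omega$ enters only through the independent signs $\omega h(u_j)$. Their joint laws for $\omega=\pm1$ are within $O(R/N)$. $\blacksquare$

For $R,m\le2^{n/100}$, this bound is $O(2^{n/50-n/16})=o(2^{-n/50})$.

### A.5 Lower Bounds for Adaptive Masks

**Theorem A.11 (Bounded scores).** *Fix $G,\varepsilon_0>0$. There is a constant $C_1$ such that the following holds for all sufficiently large $n$ and all $\varepsilon\le\varepsilon_0$. Under Assumption A.2, feasible estimators are blind at level $G(\gamma^2-C_1\log n/n)$, whenever this quantity is positive.*

*Proof.* The constants in $O(\cdot)$ below depend only on $\varepsilon_0$.

**Step 1: choose the trail mass.** Put $\varepsilon'=\varepsilon-C_0\log n/n$, with $C_0$ chosen below, and let $d=1-e^{-2\varepsilon'}$. We will take $C_1\ge2C_0$, so the hypothesis and $\gamma^2\le2\varepsilon$ give $\varepsilon'>0$. Use the trail construction with uniformly random $F$ and
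$$
\delta_+=\frac d2,\qquad\delta_-=0,\qquad\delta_0=1-\frac d2,\qquad|U_+|=\lfloor\rho N\rfloor,\qquad\rho=\frac{1-d}{2-d}.
$$
Both parts of $[N]$ have density bounded below in terms of $\varepsilon_0$. These choices satisfy
$$
\delta_0(1-\rho)=\frac12,\qquad\delta_0+\frac{\delta_+}{\rho}=\frac{\delta_0}{1-d}.
$$
Lemma A.9 then gives $P(U_+)=1/2+O(1/n)$ and
$$
\mathcal D(x)=-\log(1-d)\,\mathbf 1\{u(x)\in U_+\}+O(\log n/n).
$$
Thus $\bar{\mathcal D}=\varepsilon'+O(\log n/n)$, which is at most $\varepsilon$ for a suitable $C_0$.

**Step 2: introduce the parameter.** In every denoiser distribution, multiply the probability of the token $(\mathsf a_+,b)$ by $1+\varsigma b\tanh(G\theta)$. Here $\varsigma=+1$ on the empty input and $\varsigma=-1$ otherwise. Both signs of $\mathsf a_+$ were equally likely, so normalization is preserved.

Let $b(x)$ be the sign of $\mathsf a_+$ in $x$. At $\theta=0$ the model is that of Step 1, and
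$$
s(\sigma,x)=G\,b(x)\big(2\cdot\mathbf 1\{\mathsf a_+\text{ is revealed first}\}-1\big).
$$
Hence Assumption A.2 holds, and so does condition 1 of Definition A.3 for large $n$.

**Step 3: choose the reward.** Order $[N]$ with $U_+$ first. Let $h=+1$ on an initial segment of $P$-mass $1/2+O(1/N)$, and $h=-1$ elsewhere. Such a segment exists because $P$ has point masses $O(1/N)$. The function $h$ does not depend on $F$.

The points of $U_+$ where $h=-1$ have $P$-mass $O(1/n)$. Since $P\ge\frac14\operatorname{Unif}([N])$ for large $n$, they form an $O(1/n)$ fraction of $U_+$.

Define the reward of $I_\omega$ by $r(x)=\omega\,b(x)\,h(u(x))$. At $\theta=0$, the sign $b(x)$ is uniform and independent of the tag. Therefore $\mathcal J(0)=0$ exactly, and $A=r$. Taking expectations over runs of the sampler,
$$
\omega\mathcal J'(0)=\omega\,\mathbb E[rs]=G\Big(2\,\mathbb E\big[h\,\mathbf 1\{\mathsf a_+\text{ first}\}\big]-\mathbb Eh\Big).
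$$
Branch $+$ has probability $d/2$ and yields $h=+1$ with probability $1-O(1/n)$. Branch $0$ emits $\mathsf a_+$ first with probability $1/n$. Also $\mathbb Eh=O(1/N)$. Consequently, for a suitable $C_1$,
$$
\omega\mathcal J'(0)\ge G\big(d-O(1/n)\big)\ge G\big(\gamma^2-C_1\log n/n\big).
$$

**Step 4: hide the sign.** The advantage is a known function of $x$ and $\omega h(u(x))$. Each call, including its gradients, needs at most one evaluation of $F$. Lemma A.10 gives condition 3 of Definition A.3. $\blacksquare$

Together with (3) and Proposition A.7 for $K=n$, this proves Theorem 3.3.

**Theorem A.12 (Smooth gap).** *Fix $L,\varepsilon>0$ and $0<\beta<\sqrt{2L\varepsilon}$, and let $n$ be sufficiently large. Under Assumption A.1, feasible estimators are blind at level $\beta$. The hard instances satisfy $\mathcal D_0(x)\le\varepsilon$ for every $x$.*

*Proof.* **Step 1: choose the trail masses.** Pick $0<\tau<\min(L,\varepsilon/2)$ small enough that $L'a>\beta$, where
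$$
L'=L-\tau,\qquad a=\sqrt{2(\varepsilon-2\tau)/L'}.
$$
Take an even $C^2$ function $\psi\ge\tau$ that is constant outside a bounded interval and satisfies
$$
|\psi''|\le L'\ \text{ on }\mathbb R,\qquad\psi(t)=\tau+\tfrac12L't^2\ \text{ for }|t|\le2a.
$$
To obtain it, continue $\psi''$ continuously to negative values until $\psi'$ returns to zero.

Let $U_\pm$ be the two halves of $[N]$, and let $h=\pm1$ on $U_\pm$. We write $h(x)$ for $h(u(x))$. Use the trail construction with uniformly random $F$ and
$$
v_c(\theta)=e^{\psi(\theta+ca)},\qquad Z=\frac{v_++v_-}2,\qquad\delta_0=\frac1Z,\qquad\delta_c=\frac{v_c-1}{2Z}\quad(c=\pm).
$$
These probabilities sum to one and do not depend on $n$. They are bounded away from zero and have bounded first and second derivatives on $\mathbb R$. In particular, condition 1 of Definition A.3 holds for large $n$.

**Step 2: compute the gap.** In this step, error bounds hold for a function and its first two derivatives in $\theta$, uniformly in $\theta$, $x$ and $F$. Lemma A.9(b) gives
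$$
\frac{\pi_\theta(x)}{\nu(x)}=\delta_0+2\delta_{h(x)}+O(1/n)=\frac{v_{h(x)}}Z+O(1/n). \tag{7}
$$
In Lemma A.9(a), write $\log(1+n\delta_c/\delta_0)=\log n+\log(1/n+\delta_c/\delta_0)$. The last term and its first two derivatives are bounded. Hence $\mathrm{ELBO}_\theta(x)=\log\nu(x)-\log Z+O(\log n/n)$. Subtracting this from the logarithm of $\pi_\theta(x)$ gives
$$
\mathcal D_\theta(x)=\psi\big(\theta+h(x)a\big)+O(\log n/n).
$$
Since $|\psi''|\le L-\tau$ and $\psi(\pm a)=\varepsilon-\tau$, the gap is $L$-smooth and $\mathcal D_0(x)\le\varepsilon$ for large $n$.

**Step 3: choose the reward.** By (7), $\mathbb E_{\pi_\theta}h=(v_+-v_-)/(2Z)+O(1/n)$, with the same error for the derivative. At $\theta=0$ we have $v_\pm=Z$ and $v_\pm'=\pm L'aZ$. Therefore
$$
\frac{d}{d\theta}\,\mathbb E_{\pi_\theta}h\,\Big|_{\theta=0}=L'a+O(1/n).
$$

At $\theta=0$ we also have $\delta_+=\delta_-$. Lemma A.9(c) gives $\mathbb E_Ph=0$ and $\mathbb E_{\pi_0}h=O(N^{-2})$. By (7), every tag has probability $\Theta(1/N)$. We can therefore make the mean exactly zero by reducing $|h|$ by $O(1/N)$ on one tag of the appropriate sign. Call the result $\tilde h$, and let the reward of $I_\omega$ be $r=\omega\tilde h$.

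Then $A=r$ and $|A|\le1$. For large $n$, we have $\omega\mathcal J'(0)=L'a+O(1/n)\ge\beta$.

**Step 4: hide the sign.** Some rollout has the modified tag with probability $O(R/N)$. Otherwise all advantages equal $\omega h(x)$. Each call needs at most one evaluation of $F$, so Lemma A.10 gives condition 3 of Definition A.3. $\blacksquare$

Combining Theorem A.12 with (3) and the FPO upper bound $\sqrt{2L\varepsilon}$ of [16, Proposition C.6] proves Theorem 3.1.
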